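# Asymptotic Error of Total Variation Minimization for Noise-Free Completion of Individual BV Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation (TV) minimization is a standard way to fill in missing pixels. Cai, Choi and Wei bounded its mean square error by $O(N^{-1/2}\log^{3/2}N)$ for a $BV$ function sampled at random on a grid of side $N$. We determine how far this can be improved for each individual function. We consider noise-free cell averages of a fixed bounded $BV$ function in dimension $d\ge2$, a fixed sampling density in $(0,1)$, and $N\to\infty$.

For the largest and the smallest minimizer, $N$ times the mean absolute error converges to an explicit integral. The same holds for the mean square error, with an integral over the jump set, if almost every jump normal is irrational or has a zero component. Without this condition, the mean square error of the worst minimizer has exact order $1/N$ if and only if the jump normal has no zero component on a set of positive measure.

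The obstruction is nonuniqueness, and it occurs for every finite stencil. It disappears for translation invariant nonlocal TV with everywhere positive weights of finite second moment: every minimizer then has error $o(1/N)$, for every bounded $BV$ function. No method attains a prescribed rate faster than $1/N$ for all such functions.

**Keywords:** total variation, missing data restoration, lower bound, asymptotic error, nonlocal total variation, functions of bounded variation

## 1. Introduction

Total variation (TV) minimization is widely used to restore missing parts of signals and images. Suppose that an array $\boldsymbol f$ on $\boldsymbol\Omega=\{0,\dots,N-1\}^d$ is known only on a subset $\boldsymbol\Lambda$. In the absence of noise, one solves

$$\min_{\boldsymbol u}\ \sum_{j=1}^d\ \sum_{k,\,k+e_j\in\boldsymbol\Omega}|\boldsymbol u[k+e_j]-\boldsymbol u[k]|\quad\text{subject to}\quad \boldsymbol u=\boldsymbol f\ \text{ on }\boldsymbol\Lambda. \tag{1.1}$$

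Bold letters denote arrays and sets of pixels, and $\|\cdot\|_p$ is the unnormalized $\ell_p$ norm.

The following setting is used throughout. Let $d\ge2$ and $\Omega=[0,1)^d$, and fix $f\in BV(\Omega)$ with $0\le f\le M$. The data are the cell averages

$$\boldsymbol f[k]=N^d\int_{Q_k}f,\qquad Q_k=N^{-1}\big(k+[0,1)^d\big).$$

The set $\boldsymbol\Lambda$ is a uniformly random $m$-subset of $\boldsymbol\Omega$, where $m\ge1$ and $m/N^d\to\rho\in(0,1)$ as $N\to\infty$.

In this setting, the results of Cai, Choi and Wei [4, Theorems 2.5 and 4.2] show that any solution of (1.1) satisfies

$$\frac1{|\boldsymbol\Omega|}\|\boldsymbol u-\boldsymbol f\|_2^2\le C\rho^{-1/2}N^{-1/2}(\log N)^{3/2} \tag{1.2}$$

with high probability. Our aim is to find the true size of the left side for each $f$.

Problem (1.1) has a largest solution $\boldsymbol u^+$ and a smallest solution $\boldsymbol u^-$. Under a condition on the edge directions, which holds for ellipses for instance, we prove that

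$$\frac N{|\boldsymbol\Omega|}\|\boldsymbol u^\pm-\boldsymbol f\|_2^2\longrightarrow\int_{J_f}[f]^2\,\phi_2(\nu)\,d\mathcal H^{d-1}. \tag{1.3}$$

Here $J_f$ is the jump set, $[f]$ is the jump height and $\nu$ is the normal. The function $\phi_2$ is explicit and vanishes exactly when $\nu_1\cdots\nu_d=0$. The analogous formula for the absolute error needs no condition on the edges.

Our results locate the limit of improvement of (1.2) in three steps.

1. For a guarantee covering all solutions of (1.1), the exact order is $1/N$ for every image with an oblique edge.
2. This error comes from nonuniqueness. A nonlocal TV, used as the objective or only to break ties in (1.1), gives $o(1/N)$ for every $f$.
3. No method turns this $o(1/N)$ into a rate valid for all $f$, even with a constant depending on $f$.

The bound (1.2) belongs to a line of covering number estimates that also treats wavelet frames [5, 6]. For binary labels on a graph, minimum cut methods have error bounds of order (cut size)$/m$, up to logarithms; see [2] and the discussion in [10]. These already point to $1/N$ as an upper bound. Chan and Kang [7] estimate inpainting errors on fixed holes, and Holler and Wirth [12] show that anisotropic TV recovers certain axis-parallel images exactly from Fourier data. We know of no earlier limit formula for (1.1), nor of a lower bound valid for every image with an oblique edge. Unlike (1.2), our results are asymptotic and do not treat noise.

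Our analysis describes the solutions pixel by pixel. We show that, on average, $\boldsymbol u^+$ copies the lowest observed value in a cone pointing uphill. This is a lattice version of the free disposal hull estimator of a monotone boundary [13, 14]. There monotonicity is assumed, whereas here it has to be derived from minimality for an arbitrary $BV$ function.

Several other ingredients have precedents. The Lipschitz random weight in Lemma 5.1 is modeled on the minimal radius of stochastic homogenization [9]. Poliakovsky [15] proved in the continuum that suitably scaled squared differences of a $BV$ function detect only its jumps, and Lemma 5.5 is a lattice counterpart. Large stencils and nonlocal TV are familiar regularizers [3, 8]. The proof of Theorem 4.3 uses the standard scheme for individual lower bounds [11, Chapter 3].

Section 2 states the limit theorems for a general finite stencil. Section 3 applies them to (1.1). Section 4 treats large stencils, nonlocal TV and arbitrary methods. The longer proofs are collected in Section 5, and Section 6 concludes.

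## 2. Asymptotic error of TV minimization

For $k,v\in\mathbb Z^d$, put $\nabla_v\boldsymbol u[k]=\boldsymbol u[k+v]-\boldsymbol u[k]$ if $k,k+v\in\boldsymbol\Omega$, and $\nabla_v\boldsymbol u[k]=0$ otherwise. A *kernel* is a family $w=(w_v)_{v\in\mathbb Z^d\setminus\{0\}}$ with

$$w_v=w_{-v}\ge0,\qquad w_{e_1},\dots,w_{e_d}>0,\qquad W:=\sum_vw_v|v|^2<\infty .$$

Its *stencil* is $S=\{v:w_v>0\}$. We study

$$\min_{\boldsymbol u}\ \mathrm{TV}_w(\boldsymbol u):=\frac12\sum_vw_v\|\nabla_v\boldsymbol u\|_1\quad\text{subject to}\quad\boldsymbol u=\boldsymbol f\ \text{ on }\boldsymbol\Lambda. \tag{2.1}$$

Problem (1.1) is the case of unit weights on $S=\{\pm e_1,\dots,\pm e_d\}$. Let $\mathscr S_w$ be the solution set of (2.1). For $p=1,2$, write

$$\mathcal E_p(\boldsymbol u)=\frac N{|\boldsymbol\Omega|}\|\boldsymbol u-\boldsymbol f\|_p^p=N^{1-d}\|\boldsymbol u-\boldsymbol f\|_p^p .$$

**Lemma 2.1.** *The set $\mathscr S_w$ is a nonempty compact convex subset of $[0,M]^{\boldsymbol\Omega}$. It has a pointwise largest element $\boldsymbol u^+$, a pointwise smallest element $\boldsymbol u^-$, and a unique element $\boldsymbol u^*$ closest to $\boldsymbol f$ in $\ell_2$. Moreover,*

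$$\max\{\mathcal E_p(\boldsymbol u^+),\mathcal E_p(\boldsymbol u^-)\}\le\max_{\boldsymbol u\in\mathscr S_w}\mathcal E_p(\boldsymbol u)\le\mathcal E_p(\boldsymbol u^+)+\mathcal E_p(\boldsymbol u^-). \tag{2.2}$$

*Proof.* Truncation to $[0,M]$ preserves the constraint and increases no $|\nabla_v\boldsymbol u[k]|$ (compare [4, Lemma 2.1]). If a feasible array leaves $[0,M]$, some grid edge joins a value outside $[0,M]$ to a value inside, and truncation strictly decreases that term. This gives the first assertion, and hence $\boldsymbol u^*$.

Termwise, we have $\mathrm{TV}_w(\boldsymbol u\vee\boldsymbol u')+\mathrm{TV}_w(\boldsymbol u\wedge\boldsymbol u')\le\mathrm{TV}_w(\boldsymbol u)+\mathrm{TV}_w(\boldsymbol u')$. Thus $\mathscr S_w$ is closed under pointwise maxima and minima, and $\boldsymbol u^\pm$ are its elements with the largest and smallest sum of entries. Finally, (2.2) follows from $\boldsymbol u^-\le\boldsymbol u\le\boldsymbol u^+$. ∎

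Write $Df=\nu|Df|$ with $|\nu|=1$. We use the following standard facts [1, Lemma 3.76, Theorems 3.77 and 3.78].

- The jump set $J_f$ is countably $\mathcal H^{d-1}$-rectifiable. On it, $|Df|=[f]\,\mathcal H^{d-1}$ with $0<[f]\le M$.
- For $\mathcal H^{d-1}$-a.e. $y\in J_f$, the vector $\nu(y)$ is normal to $J_f$. As $r\to0$, the function $f(y+r\,\cdot)$ converges in $L_{1,\mathrm{loc}}$ to a constant plus $[f](y)1_{\{x\cdot\nu(y)>0\}}$.
- For $|Df|$-a.e. $y\notin J_f$, the function $f(y+r\,\cdot)$ converges in $L_{1,\mathrm{loc}}$ to a constant.

Our limits are expressed through the height of the lowest sample in a lattice cone.

**Definition 2.2.** Let $S$ be a finite stencil and $\nu$ a unit vector. Let $P_\nu$ be the set of finite sums of vectors from $\{v\in S:v\cdot\nu\ge0\}$, with repetitions and the empty sum allowed. Let $\boldsymbol\Lambda_\infty\subseteq\mathbb Z^d$ contain each point independently with probability $\rho$. Let $X,X'$ be uniform on $[0,1)^d$, with $X,X',\boldsymbol\Lambda_\infty$ independent. Define

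$$G_\nu=\inf\{a\cdot\nu:a\in P_\nu\cap\boldsymbol\Lambda_\infty\},\qquad Z_\nu=(X-X')\cdot\nu,$$

$$\phi_1(\nu)=\mathbb EG_\nu,\qquad\phi_2(\nu)=\mathbb E(G_\nu-|Z_\nu|)_+,\qquad\gamma(\nu)=\min_{v\in S}|v\cdot\nu|\le1 .$$

We call $\nu$ *irrational* if it is not parallel to any nonzero integer vector.

Choose $v\in S$ with $v\cdot\nu=\gamma(\nu)$, and let $g$ be the least $j\ge0$ with $jv\in\boldsymbol\Lambda_\infty$. Then $g$ is geometric, and

$$\gamma(\nu)1_{\{0\notin\boldsymbol\Lambda_\infty\}}\le G_\nu\le\gamma(\nu)g .$$

The density of $Z_\nu$ is at most $\sqrt d$, so $\mathbb E(t-|Z_\nu|)_+\le\sqrt d\,t^2$ for $t\ge0$. For $0<t\le1$, cover the range of $X\cdot\nu$ by at most $3\sqrt d/t$ intervals of length $t/2$. Cauchy–Schwarz then gives $\mathbb P(|Z_\nu|\le t/2)\ge t/(3\sqrt d)$. Consequently,

$$c\,\gamma(\nu)^p\le\phi_p(\nu)\le C\,\gamma(\nu)^p,\qquad p=1,2, \tag{2.3}$$

where $c,C>0$ depend only on $d$ and $\rho$.

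We now state the main results. Convergence *in mean* is convergence in $L_1(\mathbb P)$ as $N\to\infty$. The proofs are in Sections 5.1 and 5.2.

**Theorem 2.3.** *Let $w$ have a finite stencil. Then, in mean,*

$$\mathcal E_1(\boldsymbol u^\pm)\to\int_\Omega\phi_1(\nu)\,d|Df|\qquad\text{and}\qquad\mathcal E_1(\boldsymbol u^*)\to0 .$$

**Theorem 2.4.** *Let $w$ have a finite stencil. Then $\mathcal E_2(\boldsymbol u^\pm)-\mathbb E\,\mathcal E_2(\boldsymbol u^\pm)\to0$ in mean, and*

$$\begin{aligned}
\liminf_{N\to\infty}\mathbb E\,\mathcal E_2(\boldsymbol u^\pm)&\ge c_d(1-\rho)\int_{J_f}[f]^2\gamma(\nu)^{d+1}\,d\mathcal H^{d-1},\\
\limsup_{N\to\infty}\mathbb E\,\mathcal E_2(\boldsymbol u^\pm)&\le\int_{J_f}[f]^2\phi_1(\nu)\,d\mathcal H^{d-1},
\end{aligned} \tag{2.4}$$

*where $c_d>0$ depends only on $d$. Suppose in addition that at $\mathcal H^{d-1}$-a.e. point of $J_f$, either $\nu$ is irrational or $\gamma(\nu)=0$. Then, in mean,*

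$$\mathcal E_2(\boldsymbol u^\pm)\to\int_{J_f}[f]^2\phi_2(\nu)\,d\mathcal H^{d-1}. \tag{2.5}$$

The limits depend on the stencil but not on the values of the weights. The absolute error involves all of $Df$, including its Cantor part, while the square error involves only the jumps.

The solution $\boldsymbol u^*$ is defined using the unknown data. Its small error shows that the whole leading term comes from the choice among minimizers. Theorem 4.2 gives a choice with error $o(1/N)$ that uses only the observations.

## 3. Application to anisotropic TV inpainting

In this section we consider (1.1), for which $\gamma(\nu)=\min_j|\nu_j|$. We say that $f$ *has an oblique edge* if

$$\mathcal H^{d-1}\big(\{y\in J_f:\nu_1(y)\cdots\nu_d(y)\ne0\}\big)>0 .$$

**Theorem 3.1.** *Let $\mathrm{Err}_N$ be the largest value of $|\boldsymbol\Omega|^{-1}\|\boldsymbol u-\boldsymbol f\|_2^2$ over the solutions of (1.1). If $f$ has an oblique edge, there are $c,C>0$, depending on $f$ and $\rho$, such that*

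$$\mathbb P\{c/N\le\mathrm{Err}_N\le C/N\}\to1 .$$

*Otherwise $\mathbb E\,\mathrm{Err}_N=o(1/N)$.*

*Proof.* By (2.3), both integrals in (2.4) are positive and finite in the first case, and zero in the second. Apply Theorem 2.4 and (2.2). ∎

The constants can be computed by counting lattice points. Suppose that $\Pi:=|\nu_1\cdots\nu_d|\neq0$. Then

$$\mathbb P(G_\nu>t)=(1-\rho)^{\mathcal N_\nu(t)},\qquad\mathcal N_\nu(t)=\#\Big\{a\in\mathbb Z_{\ge0}^d:\sum_ja_j|\nu_j|\le t\Big\}.$$

Comparing the union of the cubes $a+[0,1)^d$ with two simplices gives

$$t^d\le d!\,\Pi\,\mathcal N_\nu(t)\le(t+\sqrt d)^d .$$

Integrating the tail of $G_\nu$ and using $\mathbb E|Z_\nu|\le1$, we obtain

$$A(\nu)-\sqrt d-1\le\phi_2(\nu)\le\phi_1(\nu)\le A(\nu),\qquad A(\nu)=\Gamma\Big(1+\frac1d\Big)\Big(\frac{d!\,|\nu_1\cdots\nu_d|}{-\ln(1-\rho)}\Big)^{1/d}. \tag{3.1}$$

This also holds when $\Pi=0$. For small $\rho$, the limiting error is therefore governed by the geometric mean of $|\nu_1|,\dots,|\nu_d|$.

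**Example 3.2.** Let $d=2$, and let $f$ be the indicator of an ellipse in the interior of $\Omega$, with axis-parallel semi-axes $\alpha$ and $\beta$. All but countably many of its normals are irrational, so (2.5) applies. We have

$$\int_{J_f}|\nu_1\nu_2|^{1/2}d\mathcal H^1=\sqrt{\alpha\beta}\int_0^{2\pi}|\cos t\sin t|^{1/2}dt=4\,\Gamma(3/4)^2\sqrt{\alpha\beta/\pi}.$$

By (3.1), the limit of $\mathcal E_2(\boldsymbol u^\pm)$ as $N\to\infty$ equals

$$2\sqrt2\,\Gamma(3/4)^2\sqrt{\alpha\beta}\;\rho^{-1/2}+O(1)\qquad(\rho\to0).$$

In this order of limits, the factor $\rho^{-1/2}$ in (1.2) is the right one, while $N^{-1/2}(\log N)^{3/2}$ should be replaced by $N^{-1}$.

## 4. Application to large stencils and nonlocal TV

Graph and nonlocal TV were proposed in [4] as directions for further study. We consider their translation invariant versions.

Let $S_n=\{v\in\mathbb Z^d:0<|v|_\infty\le n\}$. The $(n+1)^d$ numbers $k\cdot\nu$ with $k\in\{0,\dots,n\}^d$ lie in an interval of length $n\sqrt d$. By the pigeonhole principle, the stencil $S_n$ satisfies

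$$\gamma(\nu)\le\sqrt d\,n^{1-d}\qquad\text{for all }\nu. \tag{4.1}$$

The next result gives the order of the best possible gain from a finite stencil.

**Proposition 4.1.** *Let $f$ be the indicator of a closed ball in the interior of $\Omega$, and let $p\in\{1,2\}$. For a finite stencil $S$, let $\mathcal L_p(S)$ be the limit of $\mathcal E_p(\boldsymbol u^\pm)$. Then*

$$\mathcal L_p(S)\ge c\,|S|^{-p(d-1)/d}\qquad\text{and}\qquad\mathcal L_p(S_n)\le C\,|S_n|^{-p(d-1)/d},$$

*where $c,C>0$ depend only on $d$, $\rho$ and the radius.*

*Proof.* By Theorems 2.3 and 2.4 and by (2.3), $\mathcal L_p(S)$ exists and is comparable to the average of $\gamma^p$ over the sphere. The upper bound follows from (4.1).

The normalized measure of $\{\nu:|v\cdot\nu|<t\}$ is at most $C_dt/|v|$, and $\sum_{v\in S}|v|^{-1}\le C_d|S|^{(d-1)/d}$. A union bound shows that $\gamma\ge c|S|^{-(d-1)/d}$ on at least half of the sphere. ∎

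Thus no finite stencil removes the term of order $1/N$. A stencil containing every lattice vector removes it for all images. The proof is in Section 5.3.

**Theorem 4.2.** *Let $w'$ be a kernel with $w'_v>0$ for all $v\neq0$, for example $w'_v=e^{-|v|}$. Let $\mathscr T$ be either*

1. *the solution set $\mathscr S_{w'}$, or*
2. *the set of minimizers of $\mathrm{TV}_{w'}$ over $\mathscr S_w$, where $w$ has a finite stencil.*

*Then, for every $f\in BV(\Omega)$ with $0\le f\le M$,*

$$\mathbb E\max_{\boldsymbol u\in\mathscr T}\frac1{|\boldsymbol\Omega|}\|\boldsymbol u-\boldsymbol f\|_p^p=o(1/N),\qquad p=1,2 .$$

No method admits a quantitative version of this conclusion.

**Theorem 4.3.** *Let $0<\varepsilon_N\to0$. For each $N$, let $\widehat{\boldsymbol u}_N$ be any Borel function of $(\boldsymbol\Lambda,\boldsymbol f|_{\boldsymbol\Lambda})$. There is a countable union $E$ of axis-parallel cubes such that $f=1_E$ satisfies $|Df|(\Omega)\le2d$ and*

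$$\limsup_{N\to\infty}\varepsilon_N^{-1}\,\mathbb E\,\mathcal E_p(\widehat{\boldsymbol u}_N)=\infty,\qquad p=1,2 .$$

*Proof.* For $i\ge1$, choose increasing powers of two $N_i\ge2^i$ with $\varepsilon_{N_i}\le4^{-i}$. The slab $\{x\in\Omega:2^{-i}\le x_1<2^{1-i}\}$ is a union of cells of side $1/N_i$. Mark a set $\boldsymbol C_i$ of $2^{-i}N_i^{d-1}$ of these cells. Put each marked cell into $E$ according to an independent fair coin. The perimeter of $E$ is at most $\sum_i2d\,2^{-i}=2d$.

At resolution $N_i$, the entry of $\boldsymbol f$ at $k\in\boldsymbol C_i$ equals the coin of that cell, and no other entry depends on this coin. Define the following function of the coins:

$$Y_i=\frac1{|\boldsymbol C_i|}\,\mathbb E_{\boldsymbol\Lambda}\sum_{k\in\boldsymbol C_i}\min\{|\widehat{\boldsymbol u}_{N_i}[k]-\boldsymbol f[k]|^2,1\}\in[0,1].$$

If $k\notin\boldsymbol\Lambda$, the average of its summand over its own coin is at least $1/4$. The reverse Fatou lemma gives $\mathbb E\limsup_iY_i\ge(1-\rho)/4$.

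Fix coins with $\limsup_iY_i>0$. For the resulting $f$ and $p=1,2$, we have $\mathbb E\,\mathcal E_p(\widehat{\boldsymbol u}_{N_i})\ge2^{-i}Y_i\ge2^i\varepsilon_{N_i}Y_i$. ∎

This $f$ has no oblique edge, so the second case of Theorem 3.1 cannot be quantified either.

## 5. Technical proofs

Extend $f$ to $\mathbb R^d$ by reflections, so that $|Df|(\partial\Omega)=0$. For $k,k+v\in\boldsymbol\Omega$, we have

$$\nabla_v\boldsymbol f[k]=N^{d-1}\int_0^1(v\cdot Df)(Q_k+tv/N)\,dt. \tag{5.1}$$

Indeed, for $z=v/N$, the measures $(f(x+z)-f(x))\,dx$ and $\int_0^1(z\cdot Df)(\,\cdot+tz)\,dt$ agree on test functions, hence on bounded Borel sets. Summing (5.1) gives

$$\|\nabla_v\boldsymbol f\|_1\le N^{d-1}|v\cdot Df|(\Omega). \tag{5.2}$$

In this section, $c$ and $C$ may depend on $f$, $\rho$ and the kernels and stencils involved. They do not depend on $N$ or on the parameters $K,\epsilon$ introduced below.

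### 5.1. Proof of Theorem 2.3

We first show that large unobserved regions carry little error. Fix a kernel $w$ and a finite stencil $T$, not necessarily that of $w$.

Let $r[k]$ be the largest number of terms in a progression $l,l+v,l+2v,\dots$ with $v\in T$ that lies in $\boldsymbol\Omega\setminus\boldsymbol\Lambda$ and contains $k$. Set $r=0$ on $\boldsymbol\Lambda$, and define

$$R[k]=\max_{l\in\boldsymbol\Omega}\big(1+r[l]-\delta|k-l|\big),\qquad\delta=\frac{w_{e_1}}{9W}<\frac12 .$$

Then $1+r\le R\le N+1$, and $R$ is $\delta$-Lipschitz.

A given set of $j$ pixels is unobserved with probability at most $(1-m/N^d)^j$. So $\mathbb P(r[l]\ge j)\le|T|j(1-\rho/2)^j$ for $j\ge1$ and large $N$. A union bound over $l$ yields

$$\mathbb P(R[k]>t)\le Ce^{-ct}. \tag{5.3}$$

**Lemma 5.1.** *The variable $\Theta_N=N^{1-d}\max_{\boldsymbol u\in\mathscr S_w}\sum_kR[k]\,|\boldsymbol u[k]-\boldsymbol f[k]|$ satisfies $\sup_N\mathbb E\,\Theta_N^2<\infty$.*

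*Proof.* Some grid line parallel to $e_1$ misses $\boldsymbol\Lambda$ with probability at most $N^{d-1}(1-m/N^d)^N$. Since $\Theta_N\le MN(N+1)$, we may disregard this event. Let $\boldsymbol u\in\mathscr S_w$ and $\boldsymbol h=\boldsymbol u-\boldsymbol f$.

Consider a maximal run $I$ of $j$ unobserved pixels on such a line, together with one adjacent observed pixel of the line. These $j+1$ pixels span $j$ edges, and $\boldsymbol h$ vanishes at one end. The minimum $R_0$ of $R$ on them is at least $j$, and the maximum is at most $R_0+\delta j\le\frac32R_0$. Thus $\sum_IR|\boldsymbol h|$ is at most $\frac32R_0^2$ times the sum of $|\nabla_{e_1}\boldsymbol h|$ over the $j$ edges. Distinct runs use distinct edges, so

$$\sum_kR[k]|\boldsymbol h[k]|\le\frac32\sum_kR[k]^2|\nabla_{e_1}\boldsymbol h[k]|\le\frac3{2w_{e_1}}\big(\mathcal A(\boldsymbol u)+\mathcal A(\boldsymbol f)\big), \tag{5.4}$$

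where $\mathcal A(\boldsymbol u)=\sum_{k,v}w_vR[k]^2|\nabla_v\boldsymbol u[k]|$.

Put $\theta=R^2/\max R^2$. The array $\widetilde{\boldsymbol u}=\boldsymbol u-\theta\boldsymbol h$ is feasible. For $k$ and $l=k+v$ in $\boldsymbol\Omega$,

$$\nabla_v\widetilde{\boldsymbol u}[k]=(1-\theta[k])\nabla_v\boldsymbol u[k]+\theta[k]\nabla_v\boldsymbol f[k]-(\theta[l]-\theta[k])\boldsymbol h[l].$$

Also $|R[l]^2-R[k]^2|\le\delta|v|(2R[l]+\delta|v|)\le3\delta|v|^2R[l]$. Hence $\mathrm{TV}_w(\boldsymbol u)\le\mathrm{TV}_w(\widetilde{\boldsymbol u})$ implies

$$\mathcal A(\boldsymbol u)\le\mathcal A(\boldsymbol f)+3\delta W\sum_lR[l]|\boldsymbol h[l]| .$$

Insert this in (5.4). By the choice of $\delta$, the last term can be absorbed, and $\sum R|\boldsymbol h|\le6\mathcal A(\boldsymbol f)/w_{e_1}$. Minkowski's inequality, (5.2) and (5.3) give $(\mathbb E\mathcal A(\boldsymbol f)^2)^{1/2}\le CN^{d-1}$. ∎

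Next we show that the differences of a solution have asymptotically the same signs as the derivatives of $f$. Given a kernel $w'$ and positive numbers $\sigma_N\to0$, set

$$\mathscr U_N=\big\{\boldsymbol u:\ \|\boldsymbol u-\boldsymbol f\|_1\le\sigma_NN^d,\ \ \mathrm{TV}_{w'}(\boldsymbol u)\le\mathrm{TV}_{w'}(\boldsymbol f)+\sigma_NN^{d-1}\big\}.$$

Call a half-open box $B\subseteq\Omega$ *admissible* if $|Df|(\partial B)=0$, and write $\boldsymbol B=\{k:k/N\in B\}$. Let $\partial_\ell\boldsymbol\Omega$ be the set of pixels within distance $\ell$ of $\mathbb Z^d\setminus\boldsymbol\Omega$.

**Lemma 5.2.** *Fix $v$ with $w'_v>0$, a vector $a\in\mathbb Z^d$, a number $\ell$ and an admissible box $B$. Uniformly in $\boldsymbol u\in\mathscr U_N$,*

$$N^{1-d}\sum_{k\in\boldsymbol B}(\nabla_v\boldsymbol u[k+a])_\pm\to\int_B(v\cdot\nu)_\pm\,d|Df|,\qquad N^{1-d}\sum_{k\in\partial_\ell\boldsymbol\Omega}|\nabla_v\boldsymbol u[k]|\to0 .$$

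*For $\boldsymbol u=\boldsymbol f$, both statements hold for every $v$.*

*Proof.* It suffices to treat an arbitrary sequence $\boldsymbol u_N\in\mathscr U_N$. Its piecewise constant extensions converge to $f$ in $L_1$. By summation by parts, for every $v$ the measures

$$\mu_N^v=N^{1-d}\sum_k\nabla_v\boldsymbol u_N[k]\,\delta_{k/N}$$

converge to $v\cdot Df$ as distributions on the open cube. Hence $\liminf\|\mu_N^v\|\ge|v\cdot Df|(\Omega)$ for every $v$. On the other hand, (5.2) gives

$$\limsup_{N\to\infty}\sum_vw'_v\|\mu_N^v\|\le\sum_vw'_v|v\cdot Df|(\Omega)<\infty .$$

Applying Fatou's lemma to all terms but one, we find $\|\mu_N^v\|\to|v\cdot Df|(\Omega)$ whenever $w'_v>0$.

Let $\mu_\pm$ be weak limits of $(\mu_N^v)_\pm$ on $[0,1]^d$ along a subsequence. Their difference is $v\cdot Df$ on the open cube, so $\mu_\pm\ge(v\cdot Df)_\pm$. Their masses add up to $|v\cdot Df|(\Omega)$, which forces equality. Thus $(\mu^v_N)_\pm\to(v\cdot Df)_\pm$ weakly on $[0,1]^d$.

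The limits charge neither $\partial B$ nor $\partial\Omega$, so both claims follow from the portmanteau theorem. For $\boldsymbol f$, take $w'$ positive everywhere. ∎

We now construct an explicit array that approximates $\boldsymbol u^+$. Fix an integer $K\ge2$ and $\epsilon>0$. Choose a finite partition of $\Omega$ into admissible boxes $B$, and unit vectors $\xi_B$, such that

$$\sum_B\int_B|\nu-\xi_B|\,d|Df|\le\epsilon,\qquad a\cdot\xi_B\ne0\ \text{ for all }a\in\mathbb Z^d\setminus\{0\}. \tag{5.5}$$

This is possible because continuous fields are dense in $L_1(|Df|)$, only countably many coordinate hyperplanes carry mass, and the second condition holds on a dense subset of the sphere. Put

$$T_B=\{v\in T:v\cdot\xi_B>0\},\qquad L=K|T|,\qquad\ell=(L+1)\max_{v\in T}|v| .$$

Let $P_B$ be the set of sums of at most $L$ vectors from $T_B$, with repetitions and the empty sum allowed. For $k\in\boldsymbol B$, let $a(k)$ minimize $a\cdot\xi_B$ over $\{a\in P_B:k+a\in\boldsymbol\Lambda\}$. Set $a(k)=0$ if this set is empty. Define

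$$\boldsymbol q[k]=\boldsymbol f[k+a(k)].$$

We call a quantity $Y$ *negligible* if

$$\lim_{K\to\infty}\ \limsup_{\epsilon\to0}\ \limsup_{N\to\infty}\ \mathbb E|Y|=0 .$$

**Lemma 5.3.**

1. *Let $\boldsymbol u\in\mathscr S_w$ be any choice of solution, depending on $\boldsymbol\Lambda$. Suppose that $N^{1-d}(\mathrm{TV}_{w'}(\boldsymbol u)-\mathrm{TV}_{w'}(\boldsymbol f))_+\to0$ in probability, for some kernel $w'$ whose stencil contains $T$. Then $N^{1-d}\|(\boldsymbol u-\boldsymbol q)_+\|_1$ is negligible.*
2. *If $T$ is the stencil of $w$, then $N^{1-d}\|(\boldsymbol q-\boldsymbol u^+)_+\|_1$ and $N^{1-d}\|(\boldsymbol f-\boldsymbol u^*)_+\|_1$ are negligible.*

*Proof.* In part 2, take $\boldsymbol u=\boldsymbol u^+$ or $\boldsymbol u^*$, and $w'=w$. The hypothesis of part 1 then holds because $\boldsymbol f$ is feasible. Let $\boldsymbol h=\boldsymbol u-\boldsymbol f$. Each of the three positive parts is pointwise at most $|\boldsymbol h|+|\boldsymbol q-\boldsymbol f|$. Moreover,

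$$|\boldsymbol q-\boldsymbol f|\le\sum_{|a|\le\ell}|\nabla_a\boldsymbol f| . \tag{5.6}$$

The right side is deterministic, and by (5.2) its $\ell_1$ norm is at most $CK^{d+1}N^{d-1}$.

*Step 1: exceptional events and pixels.* By Lemma 5.1 and the hypothesis, there are $\sigma_N\to0$ with $\mathbb P(\boldsymbol u\in\mathscr U_N)\to1$. By (5.6), Lemma 5.1 and Cauchy–Schwarz, the complementary event contributes $o(1)$ to the expectations. So assume $\boldsymbol u\in\mathscr U_N$.

By Lemma 5.1, (5.3) and (5.6), the pixels with $R[k]>K$ contribute at most $C/K+CK^{d+1}e^{-cK}$ in expectation.

If $R[k]\le K\le N$, there is a sample within distance $K$ of $k$ on its line parallel to $e_1$. Hence $|\boldsymbol h[k]|\le\sum_{|j|\le K}|\nabla_{e_1}\boldsymbol h[k+je_1]|$. By Lemma 5.2 and (5.6), such pixels in $\partial_\ell\boldsymbol\Omega$ contribute $o(1)$.

It remains to treat the *good* pixels $k\in\boldsymbol B$, those with $R[k]\le K$ and $k\notin\partial_\ell\boldsymbol\Omega$. For them $r[k]<K$, so

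$$\{k,k+v,\dots,k+(K-1)v\}\cap\boldsymbol\Lambda\ne\emptyset\qquad\text{for all }v\in T_B. \tag{5.7}$$

In particular, $k+a(k)\in\boldsymbol\Lambda$.

*Step 2: approximate monotonicity.* For $k\in\boldsymbol B$, set

$$V[k]=\sum_{a\in P_B}\sum_{v\in T_B}(\nabla_v\boldsymbol u[k+a])_-,\qquad V'[k]=\sum_{\substack{a,b\in P_B\\(b-a)\cdot\xi_B>0}}(\nabla_{b-a}\boldsymbol f[k+a])_- .$$

If $v\cdot\xi_B>0$, then $(v\cdot\nu)_-\le|v||\nu-\xi_B|$. Lemma 5.2 and (5.5) therefore give, uniformly on $\mathscr U_N$,

$$N^{1-d}\sum_k(V[k]+V'[k])\le C_K\,\epsilon+o(1),$$

where $C_K$ depends only on $K$ and $T$. It suffices to bound each positive part by $V[k]+V'[k]$ at a good pixel $k$.

Let $a$ be a sum of at most $L$ vectors from $T_B$, and let $b$ be the sum of some of these terms. Adding the remaining terms one at a time gives a path through distinct points of $k+P_B$. Telescoping along it yields

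$$\boldsymbol u[k+b]\le\boldsymbol u[k+a]+V[k]. \tag{5.8}$$

With $b=0$ and $a=a(k)$, this reads $\boldsymbol u[k]\le\boldsymbol q[k]+V[k]$. Part 1 follows.

*Step 3: the lower bounds.* Now $T$ is the stencil of $w$. For $\boldsymbol u=\boldsymbol u^+$, call a pixel $x$ *free* if $x\notin\boldsymbol\Lambda$. For $\boldsymbol u=\boldsymbol u^*$, call it free if $\boldsymbol u^*[x]<\boldsymbol f[x]$. In both cases $\boldsymbol u\ge\boldsymbol f$ at pixels that are not free. Also, a small increase of $\boldsymbol u$ at a free pixel is feasible, but by the definition of $\boldsymbol u$ it cannot give a solution.

Let $x$ be free with $x+T\subseteq\boldsymbol\Omega$. We claim that $\boldsymbol u[x+v]\le\boldsymbol u[x]$ for some $v\in T_B$. Otherwise, increase $\boldsymbol u[x]$ by a small $t>0$. For each $v\in T_B$, the term of $\mathrm{TV}_w$ joining $x$ to $x+v$ decreases by $w_vt$. The term joining $x$ to $x-v$ increases by at most $w_vt$. Since $T$ is the disjoint union of $T_B$ and $-T_B$, the new array is a solution, a contradiction.

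Start at a good pixel $k$ and take such steps, along which $\boldsymbol u$ does not increase. Stop at a pixel that is not free, or after $L$ steps.

- If the walk stops at a pixel $k+b$ that is not free, then $\boldsymbol u[k]\ge\boldsymbol u[k+b]\ge\boldsymbol f[k+b]$.
- Otherwise it reaches some $k+a$ in $L$ steps, and some $v\in T_B$ is used at least $K$ times. By (5.7), there is $b=jv$ with $0\le j<K$ and $k+b\in\boldsymbol\Lambda$. By (5.8), $\boldsymbol u[k]\ge\boldsymbol u[k+a]\ge\boldsymbol f[k+b]-V[k]$.

In either case, $\boldsymbol u[k]\ge\boldsymbol f[k+b]-V[k]$ with $b\in P_B$.

For $\boldsymbol u^+$, we have $k+b\in\boldsymbol\Lambda$. So $b\cdot\xi_B\ge a(k)\cdot\xi_B$, and $\boldsymbol f[k+b]\ge\boldsymbol q[k]-V'[k]$. For $\boldsymbol u^*$, the inequality $b\cdot\xi_B\ge0$ gives $\boldsymbol f[k+b]\ge\boldsymbol f[k]-V'[k]$. This proves part 2. ∎

It remains to evaluate the error of $\boldsymbol q$. Let $a_B$ minimize $a\cdot\xi_B$ over $P_B\cap\boldsymbol\Lambda_\infty$, with $a_B=0$ if this set is empty. In what follows, $G_\nu$, $\phi_p$ and $\gamma$ refer to the stencil $T$.

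**Lemma 5.4.** *For fixed $K,\epsilon$ and $p=1,2$, we have in mean*

$$\mathcal E_p(\boldsymbol q)-\sum_B\sum_{a\in P_B}\mathbb P(a_B=a)\,N^{1-d}\sum_{k\in\boldsymbol B}|\nabla_a\boldsymbol f[k]|^p\to0. \tag{5.9}$$

*Moreover, $\Delta:=\sum_B\int_B\mathbb E|a_B\cdot\nu-G_\nu|\,d|Df|$ is negligible.*

*Proof.* Write $\mathcal E_p(\boldsymbol q)=\sum_kY_k$, where $Y_k=N^{1-d}|\nabla_{a(k)}\boldsymbol f[k]|^p$. By (5.6), $Y_k\le y_k$ for deterministic numbers with $\sum y_k=O(1)$ and $\max y_k=O(N^{1-d})$. By Lemma 5.2, the pixels in $\partial_\ell\boldsymbol\Omega$ contribute $o(1)$ to both terms of (5.9), so we omit them.

For the other pixels, $a(k)$ depends only on $\boldsymbol\Lambda$ within distance $\ell$ of $k$. The joint law of the observation indicators of a fixed number of distinct pixels does not depend on their positions, and it converges to the Bernoulli product law. Hence $\mathbb P(a(k)=a)\to\mathbb P(a_B=a)$ uniformly, and $|\mathrm{Cov}(Y_k,Y_l)|\le o(1)y_ky_l$ uniformly for $|k-l|>2\ell$. The remaining covariances sum to $O(\max y_k)$, which tends to zero since $d\ge2$. This proves (5.9).

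For the second claim, use

$$\mathbb E|a_B\cdot\nu-G_\nu|\le\ell|\nu-\xi_B|+\mathbb E|a_B\cdot\xi_B-G_{\xi_B}|+\mathbb E|G_{\xi_B}-G_\nu| .$$

The first term contributes at most $\ell\epsilon$ to $\Delta$.

For the second term, suppose that $\{0,v,\dots,(K-1)v\}$ meets $\boldsymbol\Lambda_\infty$ for every $v\in T_B$. A sum of more than $L$ vectors from $T_B$ contains some $v$ at least $K$ times, so it is higher in the direction $\xi_B$ than a point of $P_B\cap\boldsymbol\Lambda_\infty$. Thus $a_B\cdot\xi_B=G_{\xi_B}$ outside an event of probability at most $|T|(1-\rho)^K$. Since $|a_B|\le\ell$ and $\mathbb EG_{\xi_B}^2\le C$, the second term is at most $CK(1-\rho)^{K/2}$.

For the third term, we check that $\nu\mapsto G_\nu$ is continuous from the sphere to $L_1(\mathbb P)$. Where $\gamma(\nu)=0$, this follows from (2.3). If $\gamma(\nu)>0$ and $\xi\to\nu$, then eventually $P_\xi=P_\nu$, and $(v\cdot\xi)/(v\cdot\nu)\to1$ for all $v\in T$. So $|G_\xi-G_\nu|\le o(1)G_\nu$.

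By compactness, for each $t>0$ there is $C_t$ with $\mathbb E|G_\xi-G_\nu|\le t+C_t|\xi-\nu|$ for all unit $\xi,\nu$. By (5.5), the contribution of the third term tends to zero with $\epsilon$. ∎

By (5.9) and Lemma 5.2, $\mathcal E_1(\boldsymbol q)$ converges in mean to $\sum_B\int_B\mathbb E|a_B\cdot\nu|\,d|Df|$. This number is within $\Delta$ of $\int\phi_1(\nu)\,d|Df|$. Therefore

$$\mathcal E_1(\boldsymbol q)-\int_\Omega\phi_1(\nu)\,d|Df|\quad\text{is negligible.} \tag{5.10}$$

*Proof of Theorem 2.3.* Let $T$ be the stencil of $w$. By both parts of Lemma 5.3,

$$|\mathcal E_p(\boldsymbol u^+)-\mathcal E_p(\boldsymbol q)|\le pM^{p-1}N^{1-d}\|\boldsymbol u^+-\boldsymbol q\|_1\quad\text{is negligible.} \tag{5.11}$$

Since $\boldsymbol u^+$ does not depend on $K$ or $\epsilon$, (5.10) gives the limit of $\mathcal E_1(\boldsymbol u^+)$. In the same way, Lemma 5.3 gives $N^{1-d}\|(\boldsymbol f-\boldsymbol u^*)_+\|_1\to0$ in mean.

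Now replace $f$ by $M-f$. The largest solution becomes $M-\boldsymbol u^-$, the closest solution becomes $M-\boldsymbol u^*$, and $\nu$ becomes $-\nu$. Since $G_{-\nu}$ and $G_\nu$ have the same law, the remaining assertions follow. ∎

### 5.2. Proof of Theorem 2.4

We need the behavior of the sums in (5.9) for $p=2$. Let $\lfloor\cdot\rfloor$ and $\{\cdot\}$ denote coordinatewise integer and fractional parts, and put $H_\nu(s)=\mathbb P(X\cdot\nu<s)$. For $a\in\mathbb Z^d$ and $x\in\mathbb R^d$, set $\tau=a\cdot\nu$ and $s_t=\{x-ta\}\cdot\nu$. Define

$$F_a(\nu,x)=\tau\int_0^1\Big(H_\nu(s_t+t\tau)-H_\nu\big(s_t-(1-t)\tau\big)\Big)dt .$$

Let $J'$ be the part of $J_f$ where $\nu$ is irrational.

**Lemma 5.5.** *For every $a\in\mathbb Z^d$ and every admissible box $B$, the following hold:*

$$N^{1-d}\sum_{k\in\boldsymbol B}|\nabla_a\boldsymbol f[k]|^2=\int_{J_f\cap B}[f]^2F_a(\nu,Ny)\,d\mathcal H^{d-1}(y)+o(1), \tag{5.12}$$

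$$c_d\min\{|a\cdot\nu|,1\}^{d+1}\le F_a(\nu,x)\le|a\cdot\nu|, \tag{5.13}$$

$$\int_{J'\cap B}[f]^2F_a(\nu,Ny)\,d\mathcal H^{d-1}(y)\to\int_{J'\cap B}[f]^2\,\mathbb E(|a\cdot\nu|-|Z_\nu|)_+\,d\mathcal H^{d-1}. \tag{5.14}$$

*Proof.* We have $y\in Q_k+ta/N$ exactly when $k=\lfloor Ny-ta\rfloor$. Applying (5.1) to one factor of each square, the left side of (5.12) becomes

$$\int_\Omega\int_0^1(1_{\boldsymbol B}\nabla_a\boldsymbol f)\big[\lfloor Ny-ta\rfloor\big]\,dt\ (a\cdot\nu)\,d|Df|(y).$$

For $|Df|$-a.e. $y$, the indicator eventually equals $1_B(y)$. The two cells involved lie within $O(1/N)$ of $y$. So, by the facts recalled in Section 2, the difference tends to zero for $|Df|$-a.e. $y\notin J_f$.

The average of $1_{\{(x-y)\cdot\nu>0\}}$ over $Q_k$ is $1-H_\nu((Ny-k)\cdot\nu)$. For $k=\lfloor Ny-ta\rfloor$, we have $Ny-k=ta+\{Ny-ta\}$. Hence at almost every jump point the difference equals

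$$[f]\Big(H_\nu(s_t+t\tau)-H_\nu\big(s_t-(1-t)\tau\big)\Big)+o(1),$$

where $s_t$ is evaluated at $x=Ny$. Dominated convergence gives (5.12).

The integrand in $F_a$ has the sign of $\tau$ and modulus at most $1$. For $t\in[1/4,3/4]$, its modulus is at least

$$\mathbb P\big(|X-\{x-ta\}|\le|\tau|/4\big)\ge2c_d\min\{|\tau|,1\}^d$$

for a suitable $c_d>0$. This proves (5.13).

For (5.14), let $\mu$ be the finite measure $[f]^2\mathcal H^{d-1}$ on $J'\cap B$, and let $z\in\mathbb Z^d\setminus\{0\}$. The tangential gradient of $y\mapsto z\cdot y$ is nonzero almost everywhere on $J'$. By the coarea formula on rectifiable sets [1, Theorem 2.93], the image of $\mu$ under this map is absolutely continuous. The Riemann–Lebesgue lemma gives

$$\int\psi(\nu(y))\,e^{2\pi iNz\cdot y}\,d\mu(y)\to0\qquad\text{for every continuous }\psi .$$

By the Stone–Weierstrass theorem, the image of $\mu$ under $y\mapsto(\nu(y),Ny\bmod\mathbb Z^d)$ converges weakly to the product of $\nu_\#\mu$ and Lebesgue measure on the torus.

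For fixed $t$, the integrand in $F_a$ is bounded. It is continuous in $(\nu,x)$ except where $x-ta$ has an integer coordinate, which is a null set for the limit. We may therefore pass to the limit for each $t$ and then integrate in $t$. For $\tau\ge0$, the average of $F_a(\nu,\cdot)$ is

$$\tau\int_0^1\mathbb P\big(-(1-t)\tau\le Z_\nu<t\tau\big)\,dt=\mathbb E(\tau-|Z_\nu|)_+ .$$

The case $\tau<0$ is symmetric. ∎

*Proof of Theorem 2.4.* Let $T$ be the stencil of $w$. By (5.9), (5.11) and (5.12), $\mathcal E_2(\boldsymbol u^+)$ differs by a negligible quantity from the deterministic number

$$I_N=\sum_B\int_{J_f\cap B}[f]^2\,\mathbb EF_{a_B}(\nu,Ny)\,d\mathcal H^{d-1}(y).$$

Hence $\mathcal E_2(\boldsymbol u^+)-\mathbb E\,\mathcal E_2(\boldsymbol u^+)\to0$ in mean.

The functions $|\tau|$, $\min\{|\tau|,1\}^{d+1}$ and $\mathbb E(|\tau|-|Z_\nu|)_+$ are Lipschitz in $\tau$, uniformly in $\nu$. Also $[f]^2\mathcal H^{d-1}\le M|Df|$ on $J_f$. So after applying (5.13) or (5.14) to $I_N$, we may replace $a_B\cdot\nu$ by $G_\nu$ at the negligible cost $C\Delta$. Since $\mathbb E\min\{G_\nu,1\}^{d+1}\ge(1-\rho)\gamma(\nu)^{d+1}$, the bounds (5.13) give (2.4).

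Under the additional hypothesis, $\phi_1(\nu)=\phi_2(\nu)=0$ almost everywhere on $J_f\setminus J'$. By (5.13), this set contributes at most $M\Delta$ to $I_N$. Applying (5.14) on $J'$ gives (2.5). The statements for $\boldsymbol u^-$ follow by replacing $f$ with $M-f$. ∎

### 5.3. Proof of Theorem 4.2

For each $\boldsymbol\Lambda$, let $\boldsymbol u$ maximize $\mathcal E_1$ over the compact set $\mathscr T$.

In case 1, put $w=w'$. Then $\mathrm{TV}_{w'}(\boldsymbol u)\le\mathrm{TV}_{w'}(\boldsymbol f)$. In case 2, compare $\boldsymbol u$ with $\boldsymbol u^*\in\mathscr S_w$:

$$\mathrm{TV}_{w'}(\boldsymbol u)\le\mathrm{TV}_{w'}(\boldsymbol u^*)\le\mathrm{TV}_{w'}(\boldsymbol f)+\|\boldsymbol u^*-\boldsymbol f\|_1\sum_vw'_v .$$

By Theorem 2.3, the last term is $o(N^{d-1})$ in mean.

In both cases, part 1 of Lemma 5.3 applies with $T=S_n$ for any fixed $n$. We have $(\boldsymbol u-\boldsymbol f)_+\le(\boldsymbol u-\boldsymbol q)_++|\boldsymbol q-\boldsymbol f|$. Thus (5.10), (2.3) and (4.1) give

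$$\limsup_{N\to\infty}N^{1-d}\,\mathbb E\|(\boldsymbol u-\boldsymbol f)_+\|_1\le\int_\Omega\phi_1(\nu)\,d|Df|\le C_{d,\rho}\,n^{1-d}|Df|(\Omega).$$

The left side does not depend on $n$, so it is zero. The same argument for $M-\boldsymbol u$ and $M-f$ treats the negative part. Hence $\mathbb E\,\mathcal E_1(\boldsymbol u)\to0$. The case $p=2$ follows because $\mathcal E_2\le M\mathcal E_1$ on $\mathscr T$. ∎

## 6. Conclusion

For noise-free samples at a fixed density, the worst solution of anisotropic TV completion has mean square error of exact order $1/N$ precisely when the image has an oblique edge. The leading constants of the extreme solutions are explicit: always for the absolute error, and under a condition on the normals for the square error. A nonlocal TV with positive weights removes the leading term for every bounded $BV$ function, and no method attains a prescribed faster rate on this class.

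For the worst solution, (2.2) determines the constant only within a factor of two. Finding it exactly remains open here, as does extending the limit formulas to noisy data and to densities that tend to zero with $N$.

## References

[1] L. Ambrosio, N. Fusco, D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[2] A. Blum, J. Lafferty, M. R. Rwebangira, R. Reddy, Semi-supervised learning using randomized mincuts, Proc. ICML, 2004.

[3] Y. Boykov, V. Kolmogorov, Computing geodesics and minimal surfaces via graph cuts, Proc. ICCV, 2003.

[4] J.-F. Cai, J. K. Choi, K. Wei, Approximation theory of total variation minimization for data completion, arXiv:2207.07473.

[5] J.-F. Cai, J. K. Choi, J. Yang, Approximation theory of wavelet frame based image restoration, arXiv:2208.10416.

[6] J.-F. Cai, Z. Shen, G.-B. Ye, Approximation of frame based missing data recovery, Appl. Comput. Harmon. Anal. 31 (2011).

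[7] T. F. Chan, S. H. Kang, Error analysis for image inpainting, J. Math. Imaging Vision 26 (2006).

[8] G. Gilboa, S. Osher, Nonlocal operators with applications to image processing, Multiscale Model. Simul. 7 (2008).

[9] A. Gloria, S. Neukamm, F. Otto, A regularity theory for random elliptic operators, Milan J. Math. 88 (2020).

[10] A. Guillory, J. Bilmes, Active semi-supervised learning using submodular functions, arXiv:1202.3726.

[11] L. Györfi, M. Kohler, A. Krzyżak, H. Walk, *A Distribution-Free Theory of Nonparametric Regression*, Springer, 2002.

[12] M. Holler, B. Wirth, Exact reconstruction and reconstruction from noisy data with anisotropic total variation, arXiv:2207.04757.

[13] A. P. Korostelev, L. Simar, A. B. Tsybakov, Efficient estimation of monotone boundaries, Ann. Statist. 23 (1995).

[14] B. U. Park, L. Simar, C. Weiner, The FDH estimator for productivity efficiency scores: asymptotic properties, Econometric Theory 16 (2000).

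[15] A. Poliakovsky, Jump detection in Besov spaces via a new BBM formula. Applications to Aviles–Giga type functionals, arXiv:1703.04208.
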